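# Minimax Rates for Scalar Effects in Generalized Partial Functional Linear Regression with Norm-Bounded Curves and Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the scalar coefficient of a generalized partial functional linear model can be estimated when the dependence between the scalar and functional covariates is not modeled. The curves are fully observed and lie in the unit ball of $L^r$, $1<r\le2$, and the slope has dual norm at most $B\ge1$. The link is smooth and increasing, the scalar covariates and the linear predictor are bounded, and the mean conditional variance of the scalar covariates given the curve is bounded below. With $\alpha=1-1/r$, the minimax rate is
$$\min\big\{1,\;B\,[\,n\log(e+Bn^{1/2-\alpha})\,]^{-\alpha}\big\}.$$
This holds for every $B\ge1$ under the identity link, and for $B\le n^{\alpha-a_0}$, with $a_0>0$ fixed, under other links. The rate is $B/\sqrt{n\log(e+B)}$ in a Hilbert space, and $(n\log n)^{-\alpha}$ for fixed $B$ and $r<2$. It is also the separation rate for testing the scalar effect. Tests that are valid conditionally on the covariates cannot gain the logarithm. The optimal estimator uses weights produced by a one-pass nonlinear recursion.

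**Keywords and phrases:** Balancing weights, effective sample size, hypothesis testing, minimax rate, reproducing kernel Hilbert space.

## 1. Introduction

A curve $X$ often enters a regression as a confounder, while the parameter of interest is the coefficient $\gamma$ of a few scalar covariates $Z$. The main obstacle to inference on $\gamma$ is the dependence between $Z$ and $X$.

Li and Zhu (2020), building on Shang and Cheng (2015), obtained root-$n$ inference for $\gamma$ in generalized partial functional linear models. They required a weighted regression of $Z$ on $X$ to be linear in $X$, with rapidly decaying coefficients. They also imposed an eigenvalue condition and a fourth-moment condition on $X$. Such conditions are difficult to verify. We ask what can be achieved when they are replaced by norm bounds on the curve and the slope.

The established approach under a norm bound uses weights that control the worst-case bias given the observed covariates (Donoho (1994); Armstrong, Kolesár and Kwon (2020); Hirshberg and Wager (2021)). For a Hilbert ball of radius $B\ge1$, its guarantee over all designs is of order $B/\sqrt n$. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) found sharp structure-agnostic rates for partially linear models. If the regression of $Z$ on $X$ is unrestricted, their remainder is the squared critical radius of the nuisance class, which again gives $B/\sqrt n$. Their lower bounds concern the worst class of a given complexity, and do not determine the rate for a specified class.

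We show that $B/\sqrt n$ is not the minimax rate for a Hilbert ball. Under the boundedness and identifiability conditions of Section 2, the rate is $\min\{1,B/\sqrt{n\log(e+B)}\}$. For the unit balls of $L^r$ and its dual, $1<r<2$, it is $(n\log n)^{-(1-1/r)}$. Nonlinear links, including the logit and probit, are covered when $B$ is polynomially smaller than $n^{1-1/r}$. In the linear model with Hilbert norms, uniformly consistent estimation is possible exactly when $B^2=o(n\log n)$. Conditionally valid tests already lose all worst-case power at $B^2=n$.

A logarithmic enlargement of the sample size is known for functionals of discrete distributions (Valiant and Valiant (2011); Orlitsky, Suresh and Wu (2016); Wu and Yang (2019)). Our lower bound uses the moment-matching method of that literature. Related constructions were used for discrete confounders by Zeng et al. (2024), and for rough designs by Aronow and Lopatto (2026).

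The main contribution is the upper bound, because general curves provide no repeated categories to count. The closest tools are higher-order U-statistics (Robins et al. (2008)) and the polynomial estimators of Kong and Valiant (2018), which need regularity of the design. Without such regularity, rare curves of high leverage can dominate these statistics. We instead use a stochastic primal–dual recursion (compare Chambolle and Pock (2011)) with a nonlinear damping term that weakens over time. The analysis separates out a linear noise process, an idea used by Bach and Moulines (2013). Nonlinear links are handled with two independent pilot fits, in the spirit of Newey and Robins (2018).

Section 2 specifies the model and the inner products. Section 3 gives the minimax rate and the estimator, and Section 4 treats tests. Section 5 discusses limitations. The Supplementary Material, which follows the main text, contains all proofs.

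## 2. Model and Inner Products

We observe independent copies of $(Y,U)$, where $U=(X,Z)$, $X$ is a curve on $[0,1]$, and $Z\in\mathbb R^p$ with $p$ fixed. The model is
$$E(Y\mid U)=F\{\eta(U)\},\qquad \eta(U)=Z^\top\gamma+f(X),\qquad f(X)=\int_0^1X(t)\beta(t)\,dt. \tag{2.1}$$

**Assumption 1.** *Given $U$, the response has law $Q_{\eta(U)}$, where $Q_a$ has mean $F(a)$. On $[-3,3]$, the known link $F$ is three times continuously differentiable with $F'>0$. The fourth moments of $Q_a$ are bounded, and $\int(\sqrt{dQ_a}-\sqrt{dQ_0})^2\le C_0a^2$.*

Gaussian, logistic, probit, and Poisson regression satisfy Assumption 1. The upper bounds use only the link and the moment bound, so they also apply to quasi-likelihood models.

**Assumption 2.** *We have $|\gamma|_1\le1$ and, almost surely, $|Z|_\infty\le1$ and $|f(X)|\le1$. For a fixed $\kappa\in(0,1/5]$,*
$$\Omega=E\{\operatorname{Var}(Z\mid X)\}\succeq\kappa I_p .$$

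The information weights are bounded above and below in this setting. The condition on $\Omega$ is therefore a uniform version of the positive definiteness of $\Omega_1$ in Assumption 4 of Li and Zhu (2020). Nothing else is assumed about $E(Z\mid X)$.

**Assumption 3.** *For given $r\in(1,2]$ and $B\ge1$, we have $\|X\|_{L^r}\le1$ almost surely and $\|\beta\|_{L^{r'}}\le B$, where $r'=r/(r-1)$.*

Let $\mathcal P(r,B)$ be the set of all laws satisfying Assumptions 1–3. Put
$$\alpha=1/r',\qquad \ell=\log(e+Bn^{1/2-\alpha}),\qquad \varrho_n=\min\{1,B(n\ell)^{-\alpha}\}.$$
Constants $c$, $C$, and $n_0$ may depend on $p$, $\kappa$, $r$, the response family, and the exponent $a_0$ below. They never depend on $n$, $B$, or the design.

The estimator uses the curves only through an inner product. Consider a known measurable map $\phi$ into the unit ball of a separable Hilbert space such that, for some unknown $b$,
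$$\|b\|\le H,\qquad |f(X)-\langle\phi(X),b\rangle|\le\nu\quad\text{a.s.} \tag{2.2}$$
For $r=2$, this holds with $\phi(x)=x$, $H=B$, and $\nu=0$. For $r<2$, a nonlinear map is used.

**Lemma 1.** *Let $1<r<2$. There is a map $\phi$ such that, under Assumption 3 and for every $N\ge1$, condition (2.2) holds with $H=C_rBN^{1/2-\alpha}$ and $\nu=B(2/N)^\alpha$. Here $C_r\ge2$ depends only on $r$.*

To include the scalar covariates, define
$$\psi(U)=2^{-1/2}\big(\phi(X),\,Z/\sqrt p\big),\qquad \theta=2^{1/2}(b,\sqrt p\,\gamma),\qquad \tau=\big(0,\,\mathbf e_j/\sqrt{2p}\big),$$
where $\mathbf e_j$ is the $j$th coordinate vector. Then $\|\psi\|\le1$, $\langle\tau,\theta\rangle=\gamma_j$, and $\eta=\langle\psi,\theta\rangle+\rho$ with $|\rho|\le\nu$. Moreover,
$$\tau=E\{W^*(U)\psi(U)\},\qquad W^*(U)=\mathbf e_j^\top\Omega^{-1}\{Z-E(Z\mid X)\}, \tag{2.3}$$
and $|W^*|\le2\sqrt p/\kappa$. The vector $\tau$ is known, but $W^*$ is not.

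## 3. Theoretical Results

**Theorem 1.** *Let $1<r\le2$, $B\ge1$, and $n\ge n_0$. Suppose that $F$ is the identity, or that $B\le n^{\alpha-a_0}$ for a fixed $a_0>0$. Then*
$$c\varrho_n\le\inf_{\hat\gamma}\sup_{P\in\mathcal P(r,B)}E_P|\hat\gamma-\gamma|_\infty\le C\varrho_n .$$
*The lower bound holds for all $B\ge1$ and every link in Assumption 1.*

The case $r=2$ extends to the Sobolev framework of Li and Zhu (2020). Suppose that $\|\beta\|_{H^m}\le B$, and let $\phi(x)$ represent the functional $\beta\mapsto\int x\beta$ in $H^m$. Theorem 1 then holds, with the same proof, over all curves with $\|\phi(x)\|\le1$.

In the lower bound, $X$ takes finitely many linearly independent values, so every function of $X$ is linear. Hence, assuming that the regression of $Z$ on $X$ is linear does not by itself improve the rate.

We now construct the weights. Let $1\le L\le n$, and put
$$\varepsilon=\sqrt{L/n},\qquad c_i=\varepsilon^2\exp(-q\varepsilon^2i),$$
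where $q$ is an absolute constant. Start from the function $W_0=0$ and the vector $h_0=0$. For $i=1,\dots,n$, set
$$\begin{aligned}
w_i&=W_{i-1}(U_i),\\
h_i&=h_{i-1}+\varepsilon\{w_i\psi(U_i)-\tau\},\\
W_i(u)+c_iW_i(u)^5&=W_{i-1}(u)-\varepsilon\langle\psi(u),h_i\rangle .
\end{aligned}\tag{3.1}$$
The last equation has a unique solution for each $u$. Given the inner products, all weights are obtained from $O(n^2)$ scalar updates.

**Theorem 2.** *Let $U_1,\dots,U_n$ be independent with an arbitrary common law, and let $\psi$ take values in the unit ball of a separable Hilbert space. Suppose that $\tau=E\{W^*(U)\psi(U)\}$ for some function with $|W^*|\le M$. For a suitable absolute constant $q$, put $K=e^{qL/6}$. The following hold with $C$ depending only on $M$.*

*(a) $n^{-1}\sum_iEw_i^6\le CK^6$.*

*(b) For every fixed $\theta$,*
$$E\Big|\frac1n\sum_iw_i\langle\psi(U_i),\theta\rangle-\langle\tau,\theta\rangle\Big|\le\frac{C\|\theta\|}{\sqrt{nL}}+\frac{CK\|\theta\|^{1/3}\{E\langle\psi(U),\theta\rangle^2\}^{1/3}}{\sqrt n}.$$

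*(c) For every fixed bounded function $\rho$,*
$$E\Big|\frac1n\sum_iw_i\rho(U_i)\Big|\le C(1+Kn^{-1/6})\|\rho\|_\infty .$$

The first term in (b) is the imbalance that ordinary balancing would guarantee with $nL$ observations. The second term is exponential in $L$, but it carries only the power $1/3$ of $\|\theta\|$. This allows $L$ to be of order $\log\|\theta\|$. Part (b) does not make the imbalance vector small in norm. The large part of that vector is nearly orthogonal to each fixed direction.

For the identity link, the estimator is $\hat\gamma_j=n^{-1}\sum_iw_iY_i$.

For other links, we divide the sample into three equal parts. This changes only constants, so we write $n$ for the size of each part. Let $\bar F$ equal $F$ on $[-2,2]$ and continue along its tangent lines outside. On each of the first two parts, run
$$\theta_i=\theta_{i-1}+\lambda\{Y_i-\bar F(\langle\psi(U_i),\theta_{i-1}\rangle)\}\psi(U_i),\qquad\theta_0=0, \tag{3.2}$$
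with $\lambda=\lambda_0(H/\sqrt n)^{3/4}$ and a small constant $\lambda_0$. Let $\hat\eta_1$ and $\hat\eta_2$ be the two resulting functions $\langle\psi,n^{-1}\sum_{i<n}\theta_i\rangle$, truncated to $[-3,3]$. On the third part, compute the weights (3.1) and
$$\hat\gamma_j=\frac1n\sum_iw_i\tilde Y_i,\qquad
\tilde Y=\hat\eta_1+\frac{Y-F(\hat\eta_1)}{F'(\hat\eta_1)}\Big\{1-\frac{F''(\hat\eta_1)}{2F'(\hat\eta_1)}(\hat\eta_2-\hat\eta_1)\Big\}. \tag{3.3}$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and that (2.2) holds with $H\ge1$ and $\nu\le1$. Assume that either*

*(i) $F$ is the identity and $H\le n$; or*

*(ii) $H\le n^{1/2-a_0}$ and $\nu\le H/\sqrt n$.*

*With $L=\max(1,c_*\log H)$ and a sufficiently small constant $c_*>0$,*
$$E|\hat\gamma-\gamma|_\infty\le C\Big\{\nu+\frac{H}{\sqrt{n\log(e+H)}}\Big\}.$$

Theorem 3 does not use the linearity of $f$. It therefore applies to any nuisance function with an approximation of the form (2.2).

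## 4. Hypothesis Testing

Consider $H_0:\gamma=0$ in the model $\mathcal P(r,B)$. A test has *conditional level* $\vartheta$ if its rejection probability given $U_1,\dots,U_n$ is at most $\vartheta$, almost surely, under every null law. Tests obtained from finite-sample, fixed-design confidence intervals have this property.

**Theorem 4.** *Let $1<r\le2$, $B\ge1$, $n\ge n_0$, and $\vartheta\in(0,1)$.*

*(a) Under the conditions of Theorem 1, let $\hat\gamma$ attain its upper bound $C\varrho_n$. The test that rejects when $|\hat\gamma|_\infty>C\varrho_n/\vartheta$ has size at most $\vartheta$. Its power is at least $1-\vartheta$ whenever $|\gamma|_\infty\ge2C\varrho_n/\vartheta$.*

*(b) For every link in Assumption 1, there is $\delta\in[c\varrho_n,1]$ with the following property. For every test, the size and the largest type II error over laws with $\gamma=\delta\mathbf e_1$ sum to at least $3/4$.*

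*(c) For every such link, any test of conditional level $\vartheta$ has worst-case power at most $\vartheta$ over laws with $\gamma=\min(1,Bn^{-\alpha})\,\mathbf e_1$.*

Thus, the gain in Theorem 1 comes from the random sampling of the covariates, although their distribution is unknown. The next result is immediate from Theorems 1 and 4(c).

**Corollary 1.** *Let $F$ be the identity, $r=2$, and $B=B_n\ge1$. A uniformly consistent estimator of $\gamma$ exists if and only if $B_n^2=o(n\log n)$. If $B_n^2\ge n$, no test of conditional level $\vartheta$ has worst-case power above $\vartheta$ against $\gamma=\mathbf e_1$.*

## 5. Discussion

The results identify rates up to constants, over all designs that satisfy the stated bounds. They do not give a limit distribution, and a particular design may allow a faster rate. For fixed $B$ and $r=2$, the rate is $n^{-1/2}$ and there is no logarithmic gain. The boundedness conditions are not implied by those of Li and Zhu (2020). The estimator uses $B$ and $r$, and its numerical performance has not been studied.

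Two questions remain open. For nonlinear links, we have no matching upper bound when $B=n^{\alpha-o(1)}$ or larger. We also do not know whether the logarithmic gain is available in every Banach space of type $r$, because Lemma 1 uses the pointwise structure of $L^r$.

## Supplementary Material

Write $\|\cdot\|_k$ for the $L^k(P)$ norm of a function of $U$. Define $Sb=\langle\psi(\cdot),b\rangle$, so that $S^*W=E\{W(U)\psi(U)\}$, and put $\Sigma=S^*S$. Then $0\preceq\Sigma\preceq I$ and $\|Sb\|_\infty\le\|b\|$.

We use Rosenthal's inequality (Hall and Heyde (1980, Theorem 2.12)). For martingale differences $y_k$ and $m\in\{4,6\}$, it states that
$$E\Big|\sum_ky_k\Big|^m\le CE\Big(\sum_kE_{k-1}y_k^2\Big)^{m/2}+C\sum_kE|y_k|^m ,$$
where $E_{k-1}$ is the conditional expectation given the past.

### S1. Proof of Lemma 1

By scaling, take $B=1$. In $L^2([0,1]\times\mathbb Z)$, define
$$\phi(x)(t,k)=x(t)\,2^{k(1/2-1/r)}\,1\{2^{k-1}<|x(t)|^r\le2^k\},$$
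$$b(t,k)=\beta(t)\,2^{k(1/r-1/2)}\,1\{2^k\le N|\beta(t)|^{r'}\}.$$
Because $r<2$, we have $\sum_k\phi(x)(t,k)^2\le|x(t)|^r$. Thus, $\|\phi(x)\|\le1$. Summing a geometric series gives
$$\|b\|^2\le C_r^2\int\beta^2(N|\beta|^{r'})^{2/r-1}=C_r^2N^{1-2\alpha}\int|\beta|^{r'}.$$
The inner product $\langle\phi(x),b\rangle$ is the integral of $x\beta$ outside a set on which $N|\beta|^{r'}<2|x|^r$. On that set, $|x\beta|\le(2/N)^\alpha|x|^r$. Integrating proves the lemma. ∎

### S2. Proof of Theorem 2

For fixed $n$, all variables in (3.1) are bounded, so the moments below are finite. Note that $\varepsilon\le1$. We take $q\ge1$.

**Step 1: Separating the noise.** The vectors $\xi_i=w_i\psi(U_i)-S^*W_{i-1}$ are martingale differences. Starting from $d_0=0$ and $D_0=0$, define
$$d_i=d_{i-1}+\varepsilon S^*D_{i-1}+\varepsilon\xi_i,\qquad D_i=D_{i-1}-\varepsilon Sd_i .$$
Put $v_i=h_i-d_i$, $V_i=W_i-W^*-D_i$, and $g_i=c_iW_i^5$. Since $\tau=S^*W^*$,
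$$v_i=v_{i-1}+\varepsilon S^*V_{i-1},\qquad V_i=V_{i-1}-\varepsilon Sv_i-g_i, \tag{S.1}$$
with $v_0=0$ and $V_0=-W^*$.

Define $A_{-1}=0$, $A_0=I$, and $A_{j+1}=(2I-\varepsilon^2\Sigma)A_j-A_{j-1}$. Solving the linear recursion gives
$$D_i=-\varepsilon^2\sum_{k=1}^iSA_{i-k}\xi_k,\qquad d_i=\varepsilon\sum_{k=1}^i(A_{i-k}-A_{i-k-1})\xi_k . \tag{S.2}$$
At a spectral value $\sigma\in[0,1]$ of $\Sigma$, the operator $A_j$ acts as $\sin\{(j+1)\omega\}/\sin\omega$, where $\sin(\omega/2)=\varepsilon\sqrt\sigma/2$. The difference $A_j-A_{j-1}$ acts as $\cos\{(j+1/2)\omega\}/\cos(\omega/2)$, and $\cos(\omega/2)\ge1/2$. Also, $\varepsilon^2\Sigma\sum_{l<j}A_l=I-(A_j-A_{j-1})$. Therefore,
$$\|A_j\|\le j+1,\quad\|\Sigma^{1/2}A_j\|\le\frac2\varepsilon,\quad\|A_j-A_{j-1}\|\le2,\quad\Big\|\varepsilon^2\Sigma\sum_{l<j}A_l\Big\|\le3. \tag{S.3}$$

**Step 2: A weighted bound for the noise.** Fix $T\le n$. For a sequence of random functions $G=(G_i)$, define the norm
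$$[G]=\Big(\sum_{i=0}^Tc_iE\|G_i\|_6^6\Big)^{1/6}.$$
Write $\mu_i=(E\|W_i\|_6^6)^{1/6}$. All constants in this step are absolute.

The kernel $\Lambda_j(u,u')=\varepsilon^2\langle A_j\psi(u),\psi(u')\rangle$ is symmetric. By (S.3),
$$|\Lambda_j|\le\varepsilon^2(j+1),\qquad\int\Lambda_j(u,u')^2\,dP(u')\le4\varepsilon^2 .$$
By Schur's test, the integral operator with kernel $\Lambda_j^2$ has norm at most $4\varepsilon^2$ on $L^3(P)$.

For each $u$, (S.2) expresses $-D_i(u)$ as the sum over $k$ of the conditionally centered variables $\Lambda_{i-k}(u,U_k)W_{k-1}(U_k)$. Apply Rosenthal's inequality and integrate over $u$. Minkowski's inequality in $L^3$ bounds the conditional variance term, and we obtain
$$E\|D_i\|_6^6\le C\Big(\varepsilon^2\sum_{l<i}\mu_l^2\Big)^3+C\varepsilon^2\sum_{l<i}\{\varepsilon^2(i-l)\}^4\mu_l^6 .$$

Now multiply by $c_i=c_le^{-q\varepsilon^2(i-l)}$ and sum over $i$. We have
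$$\varepsilon^2\sum_{j\ge1}e^{-q\varepsilon^2j/3}\le\frac3q,\qquad\varepsilon^2\sum_{j\ge1}(\varepsilon^2j)^4e^{-q\varepsilon^2j}\le\frac C{q^5}.$$
Young's convolution inequality then yields
$$[D]\le Cq^{-1/2}[W]. \tag{S.4}$$
By (S.1), $\varepsilon\|Sv_i\|_\infty\le\varepsilon^2\sum_{l<i}\|V_l\|_6$. Minkowski's and Young's inequalities similarly give
$$[\varepsilon Sv]\le\frac6q[V]\le\frac6q\big([W]+[W^*]+[D]\big). \tag{S.5}$$
Here $W^*$ is regarded as a constant sequence, so $[W^*]^6\le2M^6$.

**Step 3: An energy inequality.** Define
$$\mathcal E_i=\|V_i\|_2^2+\|v_i\|^2+\varepsilon\langle Sv_i,V_i\rangle\ \ge\ \tfrac12\big(\|V_i\|_2^2+\|v_i\|^2\big).$$
Equivalently, $\mathcal E_i=\|V_i\|_2^2+\langle v_i,v_{i+1}\rangle$, where $v_{i+1}=v_i+\varepsilon S^*V_i$. Hence, (S.1) gives the exact identity
$$\mathcal E_i-\mathcal E_{i-1}=-\langle g_i,V_i+V_{i-1}\rangle .$$

Put $R_i=W^*+D_i-\varepsilon Sv_i/2$. Then $V_i+V_{i-1}=2(W_i-R_i)+g_i$. Convexity gives $x^5(x-y)\ge(x^6-y^6)/6$, and so
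$$\mathcal E_i-\mathcal E_{i-1}\le-\frac{c_i}3\big(\|W_i\|_6^6-\|R_i\|_6^6\big).$$
Summing, and using $W_0=0$ and $\mathcal E_0\le M^2$, we find
$$E\mathcal E_T+\tfrac13[W]^6\le M^2+\tfrac13[R]^6 .$$

By (S.4) and (S.5), $[R]\le C[W^*]+Cq^{-1/2}[W]$ with an absolute constant $C$. Fix $q$ so that $Cq^{-1/2}\le1/4$. The term in $[W]$ on the right can then be absorbed on the left. For every $T\le n$,
$$E\|V_T\|_2^2+E\|v_T\|^2+\sum_{i\le T}c_i\mu_i^6\le C, \tag{S.6}$$
where $C$ now depends on $M$. Since $Ew_i^6=\mu_{i-1}^6$ and $c_i\ge Le^{-qL}/n$, part (a) follows.

**Step 4: Fixed directions.** For a deterministic vector $b$, Hölder's inequality gives
$$E\langle b,\xi_k\rangle^2\le\mu_{k-1}^2\|Sb\|_3^2\le\mu_{k-1}^2\|b\|^{2/3}\|Sb\|_2^{4/3}.$$
Thus, if deterministic vectors satisfy $\|b_k\|\le a_1$ and $\|Sb_k\|_2\le a_2$, part (a) and martingale orthogonality imply
$$E\Big|\frac1n\sum_k\langle b_k,\xi_k\rangle\Big|\le\frac{CKa_1^{1/3}a_2^{2/3}}{\sqrt n}. \tag{S.7}$$

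The quantity inside the absolute value in (b) equals
$$\frac{\langle h_n,\theta\rangle}{n\varepsilon}=\frac{\langle v_n,\theta\rangle}{\sqrt{nL}}+\frac1n\sum_k\big\langle(A_{n-k}-A_{n-k-1})\theta,\xi_k\big\rangle .$$
Bound the first term by (S.6). The operators $A_j$ commute with $\Sigma$, so (S.7) applies to the second term with $a_1=2\|\theta\|$ and $a_2=2\|S\theta\|_2$. This proves (b).

For (c), take $\|\rho\|_\infty=1$. The average $n^{-1}\sum_iw_i\rho(U_i)$ differs from
$$\frac1n\sum_{i<n}\langle W^*+V_i+D_i,\rho\rangle$$
by a martingale average with standard deviation at most $CK/\sqrt n$. By (S.6), the terms $W^*$ and $V_i$ contribute at most $C$ in mean absolute value. By (S.2), the terms $D_i$ contribute
$$-\frac1n\sum_k\langle b_k,\xi_k\rangle,\qquad b_k=\varepsilon^2\sum_{l<n-k}A_lS^*\rho .$$
The bounds (S.3) give $\|b_k\|\le2n$ and $\|Sb_k\|_2\le3$. Applying (S.7) completes the proof. ∎

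### S3. Proof of Theorem 3

We have $\|\theta\|\le CH$ and $\|S\theta\|_2\le3$. Choose $c_*$ so small that $K\le CH^{1/6}$ and, in case (ii), also $K\le CH^{a_0/24}$. Then $Kn^{-1/6}\le C$. By (2.3) and Theorem 2,
$$E\Big|\frac1n\sum_iw_i\eta(U_i)-\gamma_j\Big|\le C\Big(\frac H{\sqrt{nL}}+\frac{H^{1/2}}{\sqrt n}+\nu\Big). \tag{S.8}$$
Let $e_i=Y_i-F\{\eta(U_i)\}$. The weights depend only on the covariates, so $n^{-1}\sum_iw_ie_i$ has standard deviation at most $CK/\sqrt n$. This proves case (i).

For case (ii), put $s=H/\sqrt n\le1$, so that $\lambda=\lambda_0s^{3/4}$.

**Lemma S1.** *Each pilot fit satisfies $\hat\eta-\eta=\chi+\zeta$, where*
$$\sup_uE\chi(u)^4\le Cs^{3/2},\qquad E\|\zeta\|_2^2\le Cs^{5/4},$$
*and $E\langle G,\chi\rangle^2\le C\|G\|_2^2/n$ for every fixed $G\in L^2(P)$.*

*Proof.* Let $\Gamma=E\{F'(\eta)\,\psi\otimes\psi\}$, so that $c\Sigma\preceq\Gamma\preceq C\Sigma$. Take $\lambda_0$ small enough that $\lambda\|\Gamma\|\le1$. Define
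$$y_i=(I-\lambda\Gamma)y_{i-1}+\lambda e_i\psi(U_i),\qquad y_0=0,\qquad\chi=\frac1n\sum_{i<n}Sy_i .$$

The variable $Sy_i(u)$ is a sum of independent centered terms $e_k\langle b_k,\psi(U_k)\rangle$, with $b_k=\lambda(I-\lambda\Gamma)^{i-k}\psi(u)$. These vectors satisfy $\|b_k\|\le\lambda$ and $\sum_k\langle b_k,\Gamma b_k\rangle\le\lambda$. Rosenthal's inequality gives $E\{Sy_i(u)\}^4\le C\lambda^2$. The first claim follows by averaging.

Next, put $\Pi_k=\lambda\sum_{l<n-k}(I-\lambda\Gamma)^l$. Then
$$\langle G,\chi\rangle=\frac1n\sum_ke_k\,(S\Pi_kS^*G)(U_k).$$
Since $0\preceq\Gamma\Pi_k\preceq I$ and $\Sigma\preceq C\Gamma$, we have $\|S\Pi_kS^*\|=\|\Pi_k^{1/2}\Sigma\Pi_k^{1/2}\|\le C$. This gives the third claim.

Put $z_i=\theta_i-\theta-y_i$. Then $z_i=z_{i-1}-\lambda\Xi_i$, where
$$\Xi_i=\{\bar F(S\theta_{i-1})-F(\eta)\}(U_i)\,\psi(U_i)-\Gamma y_{i-1}.$$
We have $S\theta_{i-1}=\eta-\rho+Sy_{i-1}+Sz_{i-1}$. The derivative $\bar F'$ is Lipschitz and bounded above and away from zero. Therefore,
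$$\langle z_{i-1},E_{i-1}\Xi_i\rangle\ge c\|Sz_{i-1}\|_2^2-C\big(\nu^2+\|Sy_{i-1}\|_4^4\big),$$
$$E_{i-1}\|\Xi_i\|^2\le C\big(\|Sz_{i-1}\|_2^2+\|Sy_{i-1}\|_2^2+\nu^2\big).$$
For small $\lambda_0$, it follows that
$$E\|z_i\|^2\le E\|z_{i-1}\|^2-c\lambda E\|Sz_{i-1}\|_2^2+C\lambda(\nu^2+\lambda^2).$$
Sum over $i$, and use $z_0=-\theta$ and $\nu\le s$. The function $\zeta_0=n^{-1}\sum_{i<n}Sz_i-\rho$ satisfies
$$E\|\zeta_0\|_2^2\le C(s^2/\lambda+\nu^2+\lambda^2)\le Cs^{5/4}.$$

Before truncation, the error of the fit is $\chi+\zeta_0$. Because $|\eta|\le2$, truncation changes it by at most $(|\chi+\zeta_0|-1)_+\le|\zeta_0|+\chi^2$. The second claim follows. ∎

Write $\Delta_k=\hat\eta_k-\eta=\chi_k+\zeta_k$ for $k=1,2$, and let $\varphi=F''(\eta)/\{2F'(\eta)\}$. Note that $|\Delta_k|\le5$. A Taylor expansion in (3.3) gives
$$\tilde Y=\eta+\varphi\Delta_1\Delta_2+O(|\Delta_1|^3+|\Delta_2|^3)+m(U)e,$$
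where $m$ is bounded and depends only on the pilot samples. The last term contributes at most $CK/\sqrt n$ to the risk. We split the second term using
$$\Delta_1\Delta_2=\chi_1\Delta_2+\zeta_1\chi_2+\zeta_1\zeta_2 .$$

*The cubic terms and $\zeta_1\zeta_2$.* Boundedness of $\Delta_k$ implies
$$|\Delta_k|^{18/5}\le C(|\chi_k|^{18/5}+\zeta_k^2),\qquad|\zeta_k|^{12/5}\le C(\zeta_k^2+\chi_k^4).$$
Apply Hölder's inequality with exponents $6$ and $6/5$, together with Theorem 2(a) and Lemma S1. These terms contribute at most $CK(s^{9/8}+s^{25/24})\le CKs^{25/24}$.

*The other two terms.* Each has the form $n^{-1}\sum_iw_iG(U_i)\chi(U_i)$. Here $\chi$ comes from one pilot sample and $G$ from the other, and $\sup_uE|G(u)|^3\le C$. Given both pilot samples, this average differs from $\langle\bar WG,\chi\rangle$ by a martingale average, where $\bar W=n^{-1}\sum_{i<n}W_i$.

Independence gives $E\|G\chi\|_3^3\le C$. By Hölder's inequality, the martingale average has second moment at most $CK^2/n$. Since $\bar WG$ is independent of $\chi$, Lemma S1 gives
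$$E\langle\bar WG,\chi\rangle^2\le CE\|\bar WG\|_2^2/n\le CK^2/n .$$

The total contribution beyond (S.8) is thus at most $CK(n^{-1/2}+s^{25/24})$. Finally, $s\le n^{-a_0}\le H^{-2a_0}$. Hence, $Ks^{25/24}\le CsH^{-a_0/24}\le Cs/\sqrt L$. Summing over the $p$ coordinates proves the theorem. ∎

### S4. Proof of Theorem 4(b) and (c)

Let $x_1,x_2,\dots$ have disjoint supports and unit $L^r$ norm. For any finitely supported sequence $(f_k)$, there is a slope with $\int x_k\beta=f_k$ for all $k$ and $\|\beta\|_{L^{r'}}=|(f_k)|_{r'}$. In all designs below, the last $p-1$ coordinates of $Z$ are independent random signs.

**Lemma S2.** *For every integer $J\ge1$, there are probability measures $\sigma_e$ and $\sigma_o$ on $\{0\}\cup[1/(48J),J/12]$ such that $\sigma_e\{0\}=1/2$, $\sigma_o\{0\}=0$, and*
$$\sum_{j\ge1}j\,|\pi_j(\sigma_e)-\pi_j(\sigma_o)|\le2^{-J},\qquad\text{where }\ \pi_j(\sigma)=\int e^{-x}\frac{x^{j-1}}{j!}\,d\sigma(x).$$

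*Proof.* The Fejér kernel $\Phi(t)=[\sin(Jt/2)/\{J\sin(t/2)\}]^2$ is a trigonometric polynomial of degree $J-1$. It has mean $1/J$, and $\Phi(0)=1$.

Let $t_k=\pi k/(2J)$ for $0\le k<4J$. Place mass $\Phi(t_k)/2$ at $(J/12)\sin^2(t_k/2)$. Even values of $k$ define $\sigma_e$, and odd values define $\sigma_o$. Each of the two grids integrates trigonometric polynomials of degree less than $2J$ exactly. Hence, both measures have mass one, and their first $J$ moments agree. The support claim follows from $\sin\{\pi/(4J)\}\ge1/(2J)$.

Expanding $e^{-x}$, we bound the sum in the lemma by
$$\sum_{k>J}\frac{2^k}{k!}\Big|\int x^k\,d(\sigma_e-\sigma_o)\Big|\le\sum_{k>J}\frac{(J/6)^k}{k!}\le\sum_{k>J}(e/6)^k\le2^{-J}.\qquad∎$$

**Proof of (b).** The model increases with $B$, and $\varrho_n=1$ at $B=n$ for large $n$. We may therefore assume that $B\le n$. For a large constant $C_1$, set
$$J=\lceil C_1\ell\rceil,\qquad\delta=\min\{1,B(100nJ)^{-\alpha}\}.$$
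Then $J=O(\log n)$, $\delta\ge c\varrho_n$, and $n\delta^2\le e^{2\ell}$.

*The priors.* For $h\in\{0,1\}$, we construct a prior with $\gamma=h\delta\mathbf e_1$. For each type $k\in\{0,1\}$, let $\sigma^{(k)}=\sigma_e$ if $k=h$, and $\sigma^{(k)}=\sigma_o$ otherwise. Draw weights $x>0$ from a Poisson process with intensity $n\sigma^{(k)}(dx)/x$.

Assign these weights to distinct curves, chosen uniformly at random from $x_1,\dots,x_M$, where $M$ will tend to infinity. Give each chosen curve an independent random sign $z$. On a chosen curve of type $k$, set $Z_1=z$ and $f=(k-h)\delta z$. The linear predictor there is $k\delta z$.

Spread a further weight $n/2$ equally over the remaining curves. On these, let $f=0$ and let $Z_1$ be an independent random sign for each observation. The linear predictor there is $h\delta Z_1$. Normalizing all weights defines the law of $X$.

The total weight $\Lambda$ has mean $2n$ and variance at most $nJ/6$. The number of chosen curves is Poisson with mean at most $96nJ$. Thus, with probability tending to one,
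$$E\operatorname{Var}(Z_1\mid X)=\frac n{2\Lambda}\ge\frac15,\qquad\|\beta\|_{L^{r'}}\le\delta(100nJ)^\alpha\le B .$$
Each prior therefore gives probability $1-o(1)$ to $\mathcal P(r,B)$, uniformly in $B\le n$.

*Indistinguishability.* Give the statistician a Poisson number of observations with mean $\Lambda$. With probability tending to one, there are at least $n$. Any test based on $n$ observations can then be applied to a random subsample.

Group the observations by curve. Because the curves were assigned at random, the collection of groups, without their curve labels, is sufficient for $h$. As $M\to\infty$, this collection converges in total variation to a Poisson process. Groups of size $j$ and type $k$ occur in it at rate $n\pi_j(\sigma^{(k)})$. The mass of $\sigma_e$ at zero accounts exactly for the singletons from the remaining curves.

Let $\Psi_{j,k}$ be the law of such a group. It consists of a random sign $z$, then $j$ responses from $Q_{k\delta z}$, and the ancillary coordinates of $Z$. Write $\pi_j^e=\pi_j(\sigma_e)$ and $\pi_j^o=\pi_j(\sigma_o)$. The intensity measures under $h=0$ and $h=1$ are
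$$n\sum_j(\pi_j^e\Psi_{j,0}+\pi_j^o\Psi_{j,1})\qquad\text{and}\qquad n\sum_j(\pi_j^o\Psi_{j,0}+\pi_j^e\Psi_{j,1}).$$

By Assumption 1, the squared Hellinger distance between $\Psi_{j,0}$ and $\Psi_{j,1}$ is at most $C_0j\delta^2$. Remove the common part of the two intensities, and use the subadditivity of squared Hellinger distance. The squared distance between the intensities is at most
$$C_0n\delta^2\sum_jj|\pi_j^e-\pi_j^o|\le C_0e^{2\ell}2^{-J}.$$
This also bounds the squared Hellinger distance between the two Poisson processes. For large $C_1$, their total variation distance is therefore at most $1/8$. The two worst-case error probabilities of any test sum to at least $7/8-o(1)$, which proves (b). ∎

**Proof of (c).** Put $\delta=\min(1,Bn^{-\alpha})$. Let $X$ be uniform on $x_1,\dots,x_M$, and let $Z$ be an independent vector of random signs. Consider the alternative $\gamma=\delta\mathbf e_1$, $\beta=0$.

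With probability at least $1-n^2/M$, the observed curves are distinct. For each such realization, choose a slope $\beta'$ with $\int X_i\beta'=\delta Z_{i1}$ for all $i$, and with value zero on the other curves. Its norm is $\delta n^\alpha\le B$.

Under the same design, $(0,\beta')$ defines a null law in $\mathcal P(r,B)$. At this realization, it gives the responses the same conditional distribution as the alternative. The power is therefore at most $\vartheta+n^2/M$. Let $M\to\infty$. ∎

### S5. Proof of Theorems 1 and 4(a)

Apply Theorem 4(b) to the test that rejects when $\hat\gamma_1>\delta/2$. Every estimator then has worst-case risk at least $3\delta/16$. This is the lower bound.

For the upper bound, use $\hat\gamma=0$ if $\varrho_n\ge1/2$. Otherwise, $\ell=O(\log n)$. If $r=2$, apply Theorem 3 with $H=B$ and $\nu=0$.

If $r<2$, apply Lemma 1 with $N=n\ell$. For large $n$,
$$\nu\le\min(1,H/\sqrt n),\qquad H\le n,\qquad\log(e+H)\ge\ell .$$
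If $B\le n^{\alpha-a_0}$, then also $H\le n^{1/2-a_0/2}$. Theorem 3 bounds the risk by
$$C\big\{BN^{-\alpha}+BN^{1/2-\alpha}/\sqrt{n\ell}\big\}\le C\varrho_n .$$
This proves Theorem 1. Theorem 4(a) follows from Markov's inequality. ∎
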